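\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wad}{\mathcal W_{ad}}

\begin{document}

\title[Complexity of Robust and Hurwicz Control]{Sharp Complexity Exponents for Robust and Hurwicz Control of Coupled Evolution Inclusions with Lipschitz Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Du, Mordukhovich, and Zeng proved the solvability of min--max and Hurwicz control problems for coupled inclusions with state-dependent maximal monotone operators. We determine how far this can be made quantitative for Lipschitz data, hypomonotone dynamics, finitely many parameters, and finitely many regular control inputs. Let $N$ be the least size of a set of controls that contains an $\eps$-optimal one for every compact uncertainty set. Put $\kappa=2+(1-\alpha)/\eps$, where $\alpha$ is the optimism index. First, up to an additive term $O(\log(1/\eps))$, the worst-case order of $\log N$ is $\kappa^{1/2}$. Second, for single-valued perturbations this order drops to $\kappa^{2/5}$, up to a logarithmic factor. Third, exponents arbitrarily close to $1/2$ occur in fixed finite dimension, and they occur with single-valued perturbations once hypomonotonicity is dropped. Fourth, for finite-dimensional systems given by a simulator, we give algorithms whose running times have the same exponents. Under the exponential time hypothesis, no smaller exponent works in all dimensions.
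\end{abstract}

\maketitle

\section{Introduction}\label{s1}

This paper concerns the quantitative limits of the optimization theory of Du, Mordukhovich, and Zeng \cite{DMZ}. Let $E$ and $H$ be real separable Hilbert spaces, $I:=[0,1]$, and $\mathcal Q:=[0,1]^k$. Let $\Wad$ be the set of measurable controls $w:I\to[-1,1]^d$. We consider their controlled system, writing $p$ for their parameter pair.

\begin{problem}\label{p1}
Given $p\in\mathcal Q$ and $w\in\Wad$, find a mild solution $(x,u):I\to E\times H$ of
\begin{equation}\label{e1.1}
\left\{\begin{aligned}
\dot x&\in A_px+F(t,x,u,p)+\mathcal Bw, & x(0)&=x_0(p),\\
\dot u&\in-B(t,u,p)(u)+G(t,x,u,p), & u(0)&=u_0(p).
\end{aligned}\right.
\end{equation}
Here $A_p$ generates a $C_0$-semigroup, each $B(t,u,p)$ is maximal monotone, and $F,G$ may be multivalued.
\end{problem}

Taking the infimum over all solutions of \eqref{e1.1}, set
$$
m_p(w):=\inf\Big\{\int_0^1\ell(t,x,u,p)\,dt+\varphi(x(1),u(1),p)\Big\},\qquad
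\mathcal R(w):=\frac12\int_0^1|w|^2dt .
$$

\begin{problem}\label{p2}
Given an optimism index $\alpha\in[0,1]$ and a nonempty compact set $\mathcal P\subset\mathcal Q$, minimize over $\Wad$
$$
\mathcal H_{\alpha,\mathcal P}(w):=\alpha\inf_{p\in\mathcal P}m_p(w)+(1-\alpha)\sup_{p\in\mathcal P}m_p(w)+\mathcal R(w).
$$
\end{problem}

Problem \ref{p2} contains the four formulations whose solvability is proved in \cite[Theorems 5.1--5.4]{DMZ}: nominal control ($\mathcal P$ a singleton), joint design ($\alpha=1$), robust control ($\alpha=0$), and the Hurwicz compromise. We ask how many essentially different solutions arise as $\mathcal P$ varies, and how hard they are to find.

\begin{definition}
For a given system and $0<\eps\le1/2$, let $N(\eps,\alpha)$ be the least cardinality of a set $\mathcal L\subset\Wad$ such that
$$
\min_{\mathcal L}\mathcal H_{\alpha,\mathcal P}\le\inf_{\Wad}\mathcal H_{\alpha,\mathcal P}+\eps
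\quad\text{for every nonempty compact }\mathcal P\subset\mathcal Q .
$$
\end{definition}

\subsection{Motivating Problem Classes}

\subsubsection{Changing uncertainty sets}
Suppose that controls are prepared before measurements narrow down the parameter range. Then $\log_2N$ bits are needed to name the one to be used. Discretizing the primitive of the control gives only $\log N=O(1/\eps)$.

\subsubsection{From joint design to robust control}
Existence theory treats all values of $\alpha$ alike. The size of $N$ turns out to be governed by
$$
\kappa:=2+\frac{1-\alpha}{\eps}.
$$

\subsubsection{Equations and inclusions}
In \cite{DMZ} the trajectory is optimized after the parameter is revealed, so the robust problem has the form $\inf\sup\inf$. The last infimum disappears when trajectories are unique. We show that it changes the exponent.

\subsection{Related Work and Gaps}

\noindent\textit{Minimax control.}
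Vinter \cite{Vi} obtained necessary conditions for minimax problems with a compact parameter set. Closest to our first question is the work of Scagliotti \cite{Sc} on control-affine ordinary differential equations. He proves $\Gamma$-convergence and strong precompactness of minimizers when the uncertainty sets converge in the Hausdorff distance. Like those of \cite{DMZ}, these results are qualitative. Lazar and Zuazua \cite{LZ} precompute controls for parameter-dependent linear systems, where each control serves one parameter value.

\smallskip\noindent\textit{Complexity.}
Papadimitriou and Tsitsiklis \cite{PT} transferred discrete hardness to control problems with Lipschitz data. The polynomial cost of dynamic programming in fixed dimension is classical; see, e.g., \cite{CT}. Min--max shortest paths admit approximation schemes by trimming for a bounded number of scenarios, and become strongly NP-hard otherwise; see \cite{ABV}. These works do not determine an accuracy exponent for Problem \ref{p2}, its dependence on $\alpha$, or the effect of the inner infimum.

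\smallskip\noindent\textit{Sources of the methods.}
The rate $n^{-5/2}$ behind the exponent $2/5$ is Bakhvalov's rate for randomized quadrature of twice differentiable functions \cite{Ba}. Our packing estimate combines Maurey's empirical method \cite{Pi} with randomized time sampling of monotone evolutions, as in \cite{EKKL}. The algorithm combines trimming with the merge-and-reduce scheme going back to \cite{BS}. Hadamard matrices were used to create a gap of order $\sqrt n$ by Charikar, Newman, and Nikolov \cite{CNN}. Reading a tensor-product code recursively with little memory is an idea used by Gupta, Guruswami, and Singhal \cite{GGS}. Their decoder is randomized, whereas ours guesses a certificate and stores it in a Lipschitz curve.

\subsection{Contributions}

We work under the hypotheses of Section \ref{s3}. These include globally Lipschitz data, a quasi-contractive semigroup, $\mathcal B\R^d\subset D(A_p)$, hypomonotonicity of $u\mapsto B(t,u,p)(u)$, and H\"older dependence of $m_p$ on $p$.
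\begin{itemize}
\item Every such system satisfies $\log N\le C(\kappa^{1/2}+\log\frac1\eps)$. For each large $\kappa$, some such system has $\log N\ge c\kappa^{1/2}$ (Theorems \ref{t4.1} and \ref{t5.1}).
\item If $F,G$ are single-valued, then $\log N\le C((\kappa\log\kappa)^{2/5}+\log\frac1\eps)$. One system with $E=H=\R$ has $\log N\ge c\kappa^{2/5}$ for all large $\kappa$.
\item For each $s<1/2$, one finite-dimensional inclusion has $\log N\ge\kappa^s$ for all large $\kappa$. If hypomonotonicity is omitted, this also happens with single-valued $F,G$ and arbitrarily weak state dependence of $B$ (Corollary \ref{c5.1}).
\item For finite-dimensional systems given by a simulator, the logarithm of the running time obeys upper bounds with the same two exponents. Under the exponential time hypothesis, $2/5$ is optimal already for $E=H=\R$, and $1/2$ is the best exponent valid in all dimensions (Theorems \ref{t6.1} and \ref{t6.2}).
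\end{itemize}
Only Theorem \ref{t6.2} rests on an unproved complexity hypothesis. The examples of Theorem \ref{t5.1} also satisfy all standing assumptions of \cite{DMZ}. Their costs are nonconvex, as those assumptions permit.

\subsection{Notation}
Hilbert norms and lengths of intervals are written $|\cdot|$, and $[n]:=\{1,\dots,n\}$. Unless stated otherwise, $c,C>0$ depend only on $d$, $k$, and the constant $L$ of Section \ref{s3}. For $y(t)=\int_0^tw$ we put $\|w\|_*:=\|y\|_{L^1}+|y(1)|$. When $h=1/n$, the intervals $I_j:=[(j-1)h,jh]$, $j\in[n]$, are called \emph{cells}.

\subsection{Outline of the paper}
Sections \ref{s2} and \ref{s3} contain tools, hypotheses, and a regularity result for minimizers. Sections \ref{s4} and \ref{s5} bound $N$ from above and below. Section \ref{s6} treats running times, and Section \ref{s7} lists open questions.

\section{Preliminaries}\label{s2}

We use three classical results.

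\begin{lemma}\label{l2.1}
\begin{enumerate}[{\rm(i)}]
\item {\rm(Kolmogorov--Tikhomirov \cite{KT})} For $0<\delta\le1$, the primitives $\int_0^tw$ of the $L_1$-Lipschitz functions $w\in\Wad$ can be covered by $\exp(C(d,L_1)\delta^{-1/2})$ sets of uniform diameter at most $\delta$.
\item {\rm(Spencer \cite{Sp})} There is an absolute integer $K_0\ge1$ such that every $n\times n$ matrix with entries $a_{ij}\in[-1,1]$ admits signs $\epsilon_i=\pm1$ with $|\sum_ia_{ij}\epsilon_i|\le K_0\sqrt n$ for all $j$.
\item {\rm(Hoeffding \cite{Ho})} A sum of $n$ independent $\{0,1\}$-valued variables falls at least $t$ below its mean with probability at most $e^{-2t^2/n}$.
\end{enumerate}
\end{lemma}

The next lemma is a case of the Gilbert--Varshamov bound.

\begin{lemma}\label{l2.2}
For every $r$ there is a linear map $\mathsf C:\mathbb F_2^r\to\mathbb F_2^{5r}$ such that $\mathsf Ca$ and $\mathsf Ca'$ differ in at least $r$ places whenever $a\ne a'$.
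\end{lemma}

\begin{proof}
For a uniformly random $\mathsf C$ and $a\ne0$, the vector $\mathsf Ca$ has at most $r$ nonzero entries with probability at most $e^{-0.9r}<2^{-r}$. A union bound finishes the proof.
\end{proof}

A \emph{clause} is a disjunction of three literals, not necessarily distinct. The \emph{exponential time hypothesis} (ETH) asserts that, for some $c>0$, satisfiability of a family of clauses in $D$ variables cannot be decided deterministically in time $O(2^{cD})$. By \cite{IPZ}, ETH also excludes time $2^{o(D+M)}$, where $M$ is the number of clauses.

\section{Assumptions and Preliminary Results}\label{s3}

\subsection{Standing Assumptions}
Fix $L\ge1$. The following hypotheses are imposed for all $p\in\mathcal Q$.
\begin{itemize}
\item[$H(A)$] The semigroup generated by $A_p$ satisfies $\|T_p(t)\|\le e^{Lt}$. The linear map $\mathcal B:\R^d\to E$ takes values in $D(A_p)$, and $\|\mathcal B\|,\|A_p\mathcal B\|\le L$.
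\item[$H(B)$] (i) $\langle v_1-v_2,u_1-u_2\rangle\ge-L|u_1-u_2|^2$ whenever $v_i\in B(t,u_i,p)(u_i)$.

\noindent(ii) For each $f\in L^\infty(I,H)$, the problem $\dot u\in-B(t,u,p)(u)+f$, $u(0)=u_0(p)$, has an absolutely continuous solution.
\item[$H(F)$] $F$ and $G$ have nonempty bounded closed convex values and are $L$-Lipschitz in $(t,x,u)$ for the Hausdorff distance. The costs $\ell$ and $\varphi$ are $L$-Lipschitz in $(t,x,u)$ and $(x,u)$, respectively.
\item[$H(P)$] $|m_p(w)-m_{p'}(w)|\le L|p-p'|^{1/2}$ for all $p'\in\mathcal Q$ and $w\in\Wad$.
\end{itemize}

\begin{remark}\label{r3.1}
Condition $H(B)$(i) is $H(\widetilde B)$(iv) of \cite{DMZ} for equal parameters and a constant coefficient. Condition $H(B)$(ii) holds under $H(\widetilde B)$ by \cite[Theorem 3.1]{DMZ}. If $A$ and $B$ do not depend on $p$ and the other data are Lipschitz in $p$, the iteration in Lemma \ref{l3.1} gives $H(P)$ after enlarging $L$.
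\end{remark}

\subsection{Stability and Regularity}
We adjoin the accumulated running cost to the state and write $z=(x,u,\varsigma)\in Z:=E\times H\times\R$. The cost of a trajectory is then $\Psi_p(z(1))$, where $\Psi_p(z):=\varsigma+\varphi(x,u,p)$. Put
$$
\mathbf F_p:=F\times G\times\{\ell\},\qquad \mathbf Bw:=(\mathcal Bw,0,0),\qquad \mathbf B'_pw:=(A_p\mathcal Bw,0,0).
$$
For $f\in L^\infty(I,Z)$, let $S_pf$ be the solution of
$$
\dot z\in\{A_px\}\times\big(-B(t,u,p)(u)\big)\times\{0\}+f,\qquad z(0)=(x_0(p),u_0(p),0).
$$
The trajectories of \eqref{e1.1} are the functions $z=S_p(\mathbf Bw+f)$ with $f(t)\in\mathbf F_p(t,z(t))$ a.e. For $e:=S_pf-S_pf'$ and $s\le t$, we have
\begin{align}
|e(t)|^2&\le|e(s)|^2+2\int_s^t\big(L|e|^2+\langle e,f-f'\rangle\big),\label{e3.1}\\
|e(t)|&\le e^{L(t-s)}\Big(|e(s)|+\int_s^t|f-f'|\Big).\label{e3.2}
\end{align}
Both follow from $H(B)$(i) and the dissipativity of $A_p-L$, after approximating the mild component by classical solutions. In particular, $S_pf$ is unique, and its restriction to $[0,t]$ depends only on that of $f$. For bounded $w$ and $y(t)=\int_0^tw$, integration by parts in the variation-of-constants formula gives
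\begin{equation}\label{e3.3}
S_p(f+\mathbf Bw)=S_p(f+\mathbf B'_py)+\mathbf By .
\end{equation}

\begin{lemma}\label{l3.1}
The values $m_p(w)$ are finite, and $|m_p(w)-m_p(w')|\le L_1\|w-w'\|_*$ with $L_1=L_1(L)$.
\end{lemma}

\begin{proof}
We use Filippov's iteration. Given $f_0\in L^\infty(I,Z)$, let $z_j:=S_p(\mathbf Bw'+f_j)$, and let $f_{j+1}(t)$ be the projection of $f_j(t)$ onto $\mathbf F_p(t,z_j(t))$. Then $|f_{j+1}-f_j|\le C|z_j-z_{j-1}|$ for $j\ge1$, and \eqref{e3.2} yields
$$
|z_{j+1}(t)-z_j(t)|\le C\frac{(Ct)^j}{j!}\|f_1-f_0\|_{L^1}.
$$
Hence $z_j$ converges to a trajectory $z'$ for $w'$, and $\|z'-z_0\|_\infty\le C\|f_1-f_0\|_{L^1}$. So trajectories exist. For fixed $p$ they are uniformly bounded by Gr\"onwall's lemma, so $m_p$ is finite.

Now let $z=S_p(\mathbf Bw+f_0)$ be a trajectory for $w$, and put $y(t)=\int_0^t(w'-w)$. By \eqref{e3.2} and \eqref{e3.3}, $|z_0(t)-z(t)|\le C(|y(t)|+\|y\|_{L^1})$. Since $|f_1-f_0|\le C|z_0-z|$, we obtain $|z'(1)-z(1)|\le C\|w-w'\|_*$. The claim follows because $\Psi_p$ is Lipschitz and the roles of $w,w'$ can be exchanged.
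\end{proof}

\begin{proposition}\label{p3.1}
Problem \ref{p2} has a solution, and every solution is $L_1$-Lipschitz.
\end{proposition}

\begin{proof}
By Lemma \ref{l3.1}, $\mathcal H_{\alpha,\mathcal P}-\mathcal R$ is $L_1$-Lipschitz for $\|\cdot\|_*$. It is therefore weakly sequentially continuous on the weakly compact set $\Wad\subset L^2$, and a minimizer $w^*$ exists. The same Lipschitz bound shows that $w^*$ minimizes the convex functional $\mathcal R(w)+L_1\|w-w^*\|_*$ over $\Wad$. The subdifferential of $\|\cdot\|_*$ at $0$ consists of the $1$-Lipschitz functions $\xi$ with $|\xi(1)|\le1$. By the sum rule, $w^*(t)=\operatorname{proj}_{[-1,1]^d}(-L_1\xi(t))$ a.e. for one such $\xi$.
\end{proof}

\section{Upper Bounds on the Number of Controls}\label{s4}

Two controls whose primitives differ by $\delta$ produce states that differ by $O(\delta)$. For single-valued perturbations, monotonicity allows us to resolve this difference to accuracy $\delta\nu^{-1/2}$ from about $\nu$ samples.

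Let $J=[s,s']\subset I$. A \emph{start} $\vartheta$ is a parameter together with an admissible control on $[0,s]$. If $F,G$ are single-valued and $w$ is a control on $J$, we write $z_\vartheta(w)$ for the resulting state at time $s'$.

\begin{lemma}\label{l4.1}
Let $F,G$ be single-valued. There is a constant $C_1$ with the following property. Let $\nu\ge2$ be an integer with $|J|\ge1/\nu$, and let $\mathcal T$ be a nonempty finite set of starts. Let $\bar w$ and all $w\in\mathcal U$ be admissible controls on $J$, and suppose that the functions $y_w(t):=\int_s^t(w-\bar w)$ are bounded by $\delta>0$. If
$$
\max_{\vartheta\in\mathcal T}|z_\vartheta(w)-z_\vartheta(w')|>C_1|J|\delta\nu^{-1/2}\quad\text{for all distinct }w,w'\in\mathcal U,
$$
then $\log\#\mathcal U\le C\nu\log\nu\,\log(2\#\mathcal T)$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal U$ is finite. Put $\eta:=|J|\delta\nu^{-1/2}$ and $l:=|J|/\nu$.

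\medskip\noindent\textbf{Step 1: Random weights.}
Fix $w\in\mathcal U$ and a start with parameter $p$. Define
$$
\Delta_w(t,v):=\mathbf F_p(t,v+\mathbf By_w(t))-\mathbf F_p(t,v)+\mathbf B'_py_w(t).
$$
This function is $C$-Lipschitz in $v$, and
\begin{equation}\label{e4.1}
|\Delta_w|\le C\delta,\qquad|\Delta_w(t,v)-\Delta_{w'}(t,v)|\le C|y_w(t)-y_{w'}(t)|.
\end{equation}
For a bounded weight $\mu\ge0$ on $J$, let $v^\mu=v^\mu_w=S_pf$ follow the start on $[0,s]$ and have on $J$ the forcing
$$
f(t)=\mathbf B\bar w(t)+\mathbf F_p(t,v^\mu(t))+\mu(t)\Delta_w(t,v^\mu(t)).
$$
It exists and is unique by \eqref{e3.2} and Picard iteration. For the constant weight $1$, \eqref{e3.3} gives
\begin{equation}\label{e4.2}
z_\vartheta(w)=v^1_w(s')+\mathbf By_w(s').
\end{equation}

Divide $J$ into $\nu$ intervals $J_i=[t_i,t_{i+1}]$ of length $l$. Divide each of them into $M$ equal pieces, with $M$ so large that every $y_w$ oscillates by at most $\delta\nu^{-1/2}$ on each piece. Choose one piece in each $J_i$, uniformly and independently. Let $\mu=M$ on the chosen pieces and $\mu=0$ elsewhere. Then $\int_{J_i}\mu=l$, and $\mathbb E\mu(t)=1$ a.e.

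\medskip\noindent\textbf{Step 2: The mean square error.}
Let $e:=v^\mu-v^1$, and let $\tilde v$ correspond to the weight $\mu\mathbf 1_{[s,t_i]}$. By \eqref{e3.2}, \eqref{e4.1}, and Gr\"onwall's lemma,
$$
|e|\le C(|e(t_i)|+l\delta),\qquad|v^\mu-\tilde v|\le Cl\delta\qquad\text{on }J_i .
$$
The integrand in \eqref{e3.1} is at most $C(1+\mu)|e|^2+(\mu-1)\langle e,\Delta_w(t,v^1)\rangle$. Consequently,
$$
|e(t_{i+1})|^2\le(1+Cl)|e(t_i)|^2+Cl^2\delta^2+2\int_{J_i}(\mu-1)\langle\tilde v-v^1,\Delta_w(t,v^1)\rangle\,dt .
$$
The last integral has mean zero, because $\tilde v$ and $v^1$ do not depend on the piece chosen in $J_i$. Iterating, we get $\mathbb E|e(s')|^2\le C\nu l^2\delta^2=C\eta^2$. Hence, for a suitable $C'$, the inequality $|e(s')|\le C'\eta$ holds with probability at least $3/4$. When it holds, we call $\mu$ \emph{accurate} for $(w,\vartheta)$.

\medskip\noindent\textbf{Step 3: Counting.}
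Draw $\nu':=\lceil8\log(2\#\mathcal T)\rceil$ independent weights. Call $w$ \emph{good} if, for every $\vartheta\in\mathcal T$, more than half of them are accurate for $(w,\vartheta)$. By Lemma \ref{l2.1}(iii), each $w$ is good with probability at least $1-\#\mathcal T e^{-\nu'/8}\ge1/2$. Fix weights for which at least half of $\mathcal U$ is good.

Record the values of $y_w$ at $s'$ and at the left ends of all chosen pieces, rounded to $\eta\mathbb Z^d$. Since $\delta/\eta\le\nu^{3/2}$, there are at most $(C\nu^{3/2})^{d(\nu\nu'+1)}$ records.

Suppose that two good controls $w,w'$ have the same record, and let $\vartheta\in\mathcal T$. Some weight $\mu$ is accurate for both $(w,\vartheta)$ and $(w',\vartheta)$. On its support, $|y_w-y_{w'}|\le C\delta\nu^{-1/2}$. Since $\int_J\mu=|J|$, estimates \eqref{e3.2} and \eqref{e4.1} and Gr\"onwall's lemma give $|v^\mu_w(s')-v^\mu_{w'}(s')|\le C\eta$. By accuracy and \eqref{e4.2}, $|z_\vartheta(w)-z_\vartheta(w')|\le C_1\eta$ for a constant $C_1$. With this choice of $C_1$, distinct good controls have distinct records, and the bound follows.
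\end{proof}

\begin{theorem}\label{t4.1}
Under $H(A)$, $H(B)$, $H(F)$, and $H(P)$, for all $\alpha\in[0,1]$ and $0<\eps\le1/2$,
$$
\log N(\eps,\alpha)\le C\big(\kappa^{1/2}+\log(1/\eps)\big).
$$
If, in addition, $F$ and $G$ are single-valued, then
$$
\log N(\eps,\alpha)\le C\big((\kappa\log\kappa)^{2/5}+\log(1/\eps)\big).
$$
The constant $C$ depends only on $L,d,k$, and not on $E$ or $H$.
\end{theorem}

\begin{proof}
It suffices to achieve the error $C\eps$ and then rescale $\eps$. Suppose that the $L_1$-Lipschitz admissible controls are divided into $N_0$ classes such that
\begin{equation}\label{e4.3}
\sup_{p\in\mathcal Q}|m_p(w)-m_p(w')|\le C/\kappa\quad\text{whenever $w,w'$ lie in the same class.}
\end{equation}
For each class and each $p_0$ in a grid of mesh $\eps^2$ in $\mathcal Q$, put into $\mathcal L$ an $\eps$-minimizer of $\alpha m_{p_0}+\mathcal R$ over that class.

Given $\mathcal P$, let $w^*$ solve Problem \ref{p2}; it lies in one of the classes by Proposition \ref{p3.1}. Let $p^*$ minimize $m_p(w^*)$ over $\mathcal P$. Take the $w\in\mathcal L$ chosen for the class of $w^*$ and a grid point nearest to $p^*$. By $H(P)$,
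$$
\alpha\min_{\mathcal P}m_p(w)+\mathcal R(w)\le\alpha m_{p^*}(w^*)+\mathcal R(w^*)+C\eps .
$$
By \eqref{e4.3}, the pessimistic terms differ by at most $C(1-\alpha)/\kappa\le C\eps$. Thus $\mathcal L$ achieves the error $C\eps$ and has at most $C\eps^{-2k}N_0$ elements.

In general, Lemma \ref{l2.1}(i) with $\delta=1/\kappa$ and Lemma \ref{l3.1} give \eqref{e4.3} with $\log N_0\le C\kappa^{1/2}$.

In the single-valued case, apply Lemma \ref{l2.1}(i) with $\delta:=(\kappa\log\kappa)^{-4/5}$. Let $J=I$ and $\nu:=2+\lfloor(\kappa\delta)^2\rfloor$, and let $\mathcal T$ be a grid of mesh $\kappa^{-2}$ in $\mathcal Q$. In each of the $\exp(C\delta^{-1/2})$ sets, fix an element $\bar w$ and a maximal subset separated as in Lemma \ref{l4.1}. Group the controls of the set according to a member of this subset from which they are not separated. Since $\delta\nu^{-1/2}\le1/\kappa$, the bound in \eqref{e4.3} holds on $\mathcal T$, and hence on $\mathcal Q$ by $H(P)$. Finally,
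$$
\log N_0\le C\delta^{-1/2}+C\nu\log^2\kappa\le C(\kappa\log\kappa)^{2/5}.\qedhere
$$
\end{proof}

\section{Lower Bounds for Equations and Inclusions}\label{s5}

In the constructions below, $d=k=1$, $A=0$, $B=0$, and the initial states vanish. The first coordinate of $x$ is $y(t)=\int_0^tw$. We write $V_p:=m_p+\mathcal R$.

\begin{definition}
A system \emph{encodes} a finite family of clauses $\mathcal C_j$ \emph{with margin} $g>0$ if there are points $p_j\in[0,1]$ and a finite set $\mathcal P_0\subset[0,1]$ such that:
\begin{enumerate}[{\rm(E1)}]
\item $V_p(w)\ge0$ for all $p$ and $w$;
\item every truth assignment $\sigma$ has a control $w_\sigma$ with $V_p(w_\sigma)=0$ on
$\mathcal P_\sigma:=\mathcal P_0\cup\{p_j:\sigma\text{ satisfies }\mathcal C_j\}$,
and on all of $[0,1]$ if $\sigma$ satisfies every clause;
\item every control $w$ has an assignment $\sigma(w)$ that satisfies $\mathcal C_j$ whenever $V_p(w)<g$ on $\mathcal P_0\cup\{p_j\}$.
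\end{enumerate}
\end{definition}

To place $M$ tests on the parameter interval, we use on $[(j-1)/M,j/M]$ the hat function
$$
\theta_j(p):=1-2M|p-p_j|,\qquad p_j:=(j-\tfrac12)/M .
$$

\subsection{Cancellation of the Control Cost}
We shall store information in the amplitudes of $n$ bumps. Their control cost can exceed the margin, so we first cancel it exactly by a Weierstrass-type identity.

Let $h=1/n$. On the cell $I_j$ put $\psi(t):=h^2s^2(1-s)^2$, where $s=t/h-j+1$. Then $|\psi'|\le h$ and $|\psi''|\le2$, the function $\psi''$ is $12n$-Lipschitz on $I$, and
\begin{equation}\label{e5.1}
\int_{I_j}\psi=h^3/30,\qquad\int_{I_j}\psi^2=h^5/630 .
\end{equation}
Let $\chi$ be the projection onto $[-h^2,h^2]$. For $a\ge0$ define
$$
\Upsilon(a,y):=\max_{|\xi|\le1}\big(\xi y-\tfrac12a\xi^2\big),\qquad
\ell_n(t,y):=\psi''(t)\,\Upsilon(\psi(t),\chi(y))+2|y-\chi(y)| .
$$
The function $\Upsilon$ is $1$-Lipschitz in each variable, and $0\le\Upsilon(a,y)\le|y|$. Hence $\ell_n$ has an absolute Lipschitz constant in $(t,y)$, and $|\ell_n(t,y)-2|y||\le4h^2$.

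\begin{lemma}\label{l5.1}
The functional $\mathcal E(w):=\mathcal R(w)+\int_0^1\ell_n(t,y)\,dt$ is nonnegative. It vanishes if $y=\xi_j\psi$ on each cell $I_j$, with constants $|\xi_j|\le1$.
\end{lemma}

\begin{proof}
We have $\ell_n(t,y)\ge\psi''\Upsilon(\psi,y)$, with equality if $|y|\le h^2$. For $a>0$, the function $\Upsilon$ is $C^1$, with $\Upsilon_y=\xi$ and $\Upsilon_a=-\xi^2/2$, where $\xi=\operatorname{proj}_{[-1,1]}(y/a)$. Thus, inside each cell,
$$
\tfrac12\dot y^2+\psi''\Upsilon(\psi,y)=\frac{d}{dt}\big[\psi'\Upsilon(\psi,y)\big]+\tfrac12(\dot y-\xi\psi')^2 .
$$
Since $\psi'$ vanishes at the ends of the cell, integration gives both claims.
\end{proof}

\subsection{Single-Valued Perturbations}

\begin{proposition}\label{p5.1}
Let $D\ge4$ be a power of $4$. Any family of at most $2D$ clauses in $D$ variables is encoded with margin $D^{-5/2}/(8820K_0)$ by a system with $E=H=\R$, $F=0$, and $G$ single-valued. The data have an absolute Lipschitz constant in all variables.
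\end{proposition}

\begin{proof}
Take $n=D$, $\dot x=w$, and $\ell=\ell_n$. Let $(\mathsf h_{ij})$ be the Sylvester--Hadamard matrix of order $n$; its entries are $\pm1$ and its rows are orthogonal. For a control $w$ put
$$
X_j:=630h^{-5}\int_{I_j}\psi\,\chi(y)\,dt,\qquad Y_i:=K_0n^{-1/2}\sum_j\mathsf h_{ij}X_j .
$$

A test is a pair $(\mathbf c,\mathcal Z)$ with $\mathbf c\in\mathbb Z^n$ and $\emptyset\ne\mathcal Z\subset\{-13,\dots,13\}$. For each variable $i$ we use the test $(\mathbf e_i,\{-1,0,1\})$, where $\mathbf e_i$ is the $i$th unit vector. For a clause on the variables $i_1,i_2,i_3$ we use
$$
\mathbf c=\mathbf e_{i_1}+3\mathbf e_{i_2}+9\mathbf e_{i_3},\qquad
\mathcal Z=\big\{s_1+3s_2+9s_3:\ s\in\{-1,0,1\}^3,\ (|s_1|,|s_2|,|s_3|)\text{ satisfies the clause}\big\}.
$$
List these tests as $(\mathbf c^a,\mathcal Z^a)$, $a\in[M]$, with the clauses first; then $M\le3n$. Let $\mathcal P_0$ consist of the points $p_a$ of the variable tests. Put $\gamma:=n^{-5/2}/(630K_0)$. For $t\in I_j$ and $p$ in the $a$th parameter interval, define
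$$
G(t,x,p):=\theta_a(p)h^{-2}\psi(t)\chi(x)\sum_i\mathbf c^a_i\mathsf h_{ij},\qquad
\varphi(u,p):=\operatorname{dist}\big(u,\theta_a(p)\gamma\mathcal Z^a\big).
$$
These functions are Lipschitz with an absolute constant, and $Ch$-Lipschitz in $p$. Also $|G|\le h^2$ and $|\varphi-|u||\le13\gamma$. Integration gives $u(1)=\theta_a(p)\gamma\langle\mathbf c^a,Y\rangle$, so
\begin{equation}\label{e5.2}
V_p(w)=\mathcal E(w)+\theta_a(p)\gamma\operatorname{dist}\big(\langle\mathbf c^a,Y\rangle,\mathcal Z^a\big).
\end{equation}
This proves (E1).

Given $\sigma\in\{0,1\}^n$, Lemma \ref{l2.1}(ii) provides signs $\epsilon_i$ such that
$$
\xi_j:=\frac1{K_0\sqrt n}\sum_i\mathsf h_{ij}\sigma_i\epsilon_i\in[-1,1]\quad\text{for all }j .
$$
Let $w_\sigma:=\xi_j\psi'$ on $I_j$. Then $\mathcal E(w_\sigma)=0$, $X_j=\xi_j$ by \eqref{e5.1}, and $Y_i=\sigma_i\epsilon_i$ by orthogonality. Now \eqref{e5.2} gives (E2).

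For any $w$, let $s_i$ be a point of $\{-1,0,1\}$ nearest to $Y_i$, and set $\sigma(w)_i:=|s_i|$. Suppose that $V_p(w)<\gamma/14$ on $\mathcal P_0\cup\{p_a\}$, where $a$ is a clause test. Then $|Y_i-s_i|<1/14$ for all $i$, and
$$
\operatorname{dist}(\langle\mathbf c^a,s\rangle,\mathcal Z^a)<\tfrac{13}{14}+\tfrac1{14}=1 .
$$
So the integer $\langle\mathbf c^a,s\rangle$ lies in $\mathcal Z^a$. Balanced ternary expansions are unique, hence $\sigma(w)$ satisfies the clause. This is (E3) with $g=\gamma/14$.
\end{proof}

\subsection{Multivalued Perturbations}
We now let the inner minimization search for a certificate that the control carries a given bit. For an integer $r\ge2$ put
$$
s_r:=\frac1{2+\log_r216},\qquad\text{so that } s_r\to\tfrac12\text{ as }r\to\infty .
$$

\begin{proposition}\label{p5.2}
Let $r\ge2$, $K\ge1$, and $D=r^K$. Any nonempty family of at most $2D$ clauses in $D$ variables is encoded with margin $g\ge D^{-1/s_r}/500$ by a system with $E=\R\times\R^{5r}$ and $H=\R^3$. Here $F=\{0\}\times\mathbb B$, with $\mathbb B$ the closed unit ball, and $G$ is single-valued. The data have an absolute Lipschitz constant in all variables.
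\end{proposition}

\begin{proof}
Put $R:=5r$, $q:=R+2\le6r$, $n:=q^K$, $h:=1/n$, and
$$
g:=r^Kh^3/500\ge D^{-1/s_r}/500 .
$$
Write $x=(y,v)$, so that $\dot y=w$ and $|\dot v|\le1$. Index the variables by $\mathbf i=(i_1,\dots,i_K)\in[r]^K$. A literal is a pair $(\mathbf i,b)$ asserting that $\sigma_{\mathbf i}=b$. Fix $\mathsf C$ as in Lemma \ref{l2.2}.

\medskip\noindent\textbf{Step 1: Certificates.}
We build a tree of closed intervals with root $I$ at depth $0$. An interval $J$ of depth less than $K$ is called \emph{inner} and is cut into $q$ equal parts. The middle $R$ parts are its children, and their union is its \emph{plateau}. The leaves are cells.

A \emph{certificate} for $(\mathbf i,b)$ assigns a bit $b_J$ to every interval of the tree and a vector $a_J\in\mathbb F_2^r$ to every inner interval. It must satisfy $b_I=b$ and, for every inner $J$ of depth $j$,
\begin{equation}\label{e5.3}
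b_J=(a_J)_{i_{j+1}},\qquad\text{the bits of the children of $J$ form the vector }\mathsf Ca_J .
\end{equation}
If two certificates with the same $\mathbf i$ have different bits at an inner $J$, their vectors $a_J$ differ. Their bits then differ at $r$ or more children. By induction,
\begin{equation}\label{e5.4}
\text{certificates for $(\mathbf i,0)$ and $(\mathbf i,1)$ differ on at least $r^K$ leaves.}
\end{equation}

Conversely, take an assignment $\sigma$ and an index $\mathbf i$. For the interval $J$ reached through the children numbered $l_1,\dots,l_j$, set
$$
b_J:=\sum_{e_1,\dots,e_j\in[r]}\mathsf C_{l_1e_1}\cdots\mathsf C_{l_je_j}\,\sigma_{e_1,\dots,e_j,i_{j+1},\dots,i_K}\in\mathbb F_2 .
$$
Define $(a_J)_e$ by the same formula with $i_{j+1}$ replaced by $e$. This is a certificate for $(\mathbf i,\sigma_{\mathbf i})$. Its leaf bits form the vector $\mathsf C^{\otimes K}\sigma$, which does not depend on $\mathbf i$.

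\medskip\noindent\textbf{Step 2: The system.}
For inner $J$, let $\lambda_J(t):=\min\{\operatorname{dist}(t,\R\setminus J),|J|/q\}$. To a certificate $\pi$ we associate a curve $x^\pi=(y^\pi,v^\pi)$. Its first component is $b_J\psi$ on each leaf $J$ and zero elsewhere. Its second component is
$$
v^\pi(t):=R^{-1/2}\sum_{J\text{ inner}}\lambda_J(t)\,\mathsf Ca_J ,
$$
where $\mathsf Ca_J$ is read as a vector in $\{0,1\}^R\subset\R^R$. The leaves and the intervals on which the various $\lambda_J$ have nonzero slope do not overlap. Hence $x^\pi$ is $1$-Lipschitz, and $x^\pi(0)=0$. Define
$$
\rho_{\mathbf i,b}(t,x):=\min\big\{h,\ \min_\pi|x-x^\pi(t)|\big\},\qquad
\Theta_{\mathbf i,b}(w):=\inf_v\int_0^1\rho_{\mathbf i,b}(t,y(t),v(t))\,dt .
$$
Here $\pi$ ranges over the certificates for $(\mathbf i,b)$, and $v$ over the $1$-Lipschitz curves with $v(0)=0$. The function $\rho_{\mathbf i,b}$ is $1$-Lipschitz in $t$ and in $x$.

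Let $M\le2D$ be the number of clauses. On the $j$th parameter interval, let the three components of $G$ be $\theta_j(p)\rho_{\mathbf i,b}(t,x)$, where $(\mathbf i,b)$ runs over the literals of $\mathcal C_j$. Then $|G|\le2h$, and the Lipschitz constant of $G$ in $p$ is at most $4Mh\le8\cdot5^{-K}$. Take $\ell=\ell_n(t,y)$, $\varphi=\min\{u_1,u_2,u_3\}$, and $\mathcal P_0=\emptyset$. Then
\begin{equation}\label{e5.5}
V_p(w)=\mathcal E(w)+\theta_j(p)\min_{(\mathbf i,b)\in\mathcal C_j}\Theta_{\mathbf i,b}(w),
\end{equation}
which gives (E1). Let $w_\sigma$ be the derivative of the function $y^\pi$ with leaf bits $\mathsf C^{\otimes K}\sigma$. By Lemma \ref{l5.1} and Step 1, $\mathcal E(w_\sigma)=0$ and $\Theta_{\mathbf i,\sigma_{\mathbf i}}(w_\sigma)=0$ for all $\mathbf i$. This gives (E2).

\medskip\noindent\textbf{Step 3: A cheap trajectory follows one certificate.}
Suppose that $\int_0^1\rho_{\mathbf i,b}(t,x(t))\,dt<g$ along a trajectory $x=(y,v)$. The integrand is $3$-Lipschitz. If it reached $h/9$, the integral would be at least $h^2/486>g$. Hence for each $t$ there is a certificate $\pi_t$ for $(\mathbf i,b)$ with
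$$
|x(t)-x^{\pi_t}(t)|=\rho_{\mathbf i,b}(t,x(t))<h/9 .
$$
It follows that
\begin{equation}\label{e5.6}
|x^{\pi_t}(t)-x^{\pi_{t'}}(t)|<2h/9+3|t-t'|\le h/3\qquad\text{if }|t-t'|\le h/27 .
\end{equation}

On the other hand, suppose that two certificates $\pi,\pi'$ have different vectors at an inner $J$ and equal vectors at all its proper ancestors. Let $t$ lie in the plateau of $J$. At each greater depth, at most one $\lambda_{J'}(t)$ is nonzero. Since $|J|/q\ge h$ and $q\ge12$,
\begin{equation}\label{e5.7}
|v^\pi(t)-v^{\pi'}(t)|\ge\frac{|J|}q\Big(\frac1{\sqrt5}-\frac1{q-1}\Big)>\frac h3 .
\end{equation}
The plateau of $J$ is an interval contained in the plateaus of its ancestors. By \eqref{e5.6}, \eqref{e5.7}, and induction on the depth, the vector that $\pi_t$ assigns to $J$ is the same for all $t$ in the plateau of $J$. Call it $a_J$.

These vectors define a certificate $\pi$ for $(\mathbf i,b)$. Indeed, the condition at the root is inherited from any $\pi_t$ with $t$ in the plateau of $I$. The compatibility required by \eqref{e5.3} between $J$ and an inner child $J'$ is inherited from any $\pi_t$ with $t$ in the plateau of $J'$. Each leaf lies in the plateau of its parent, so $y^\pi(t)=y^{\pi_t}(t)$ for all $t$. Therefore $\|y-y^\pi\|_{L^1}<g$.

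\medskip\noindent\textbf{Step 4: Decoding.}
By \eqref{e5.1} and \eqref{e5.4}, certificates $\pi$ for $(\mathbf i,0)$ and $\pi'$ for $(\mathbf i,1)$ satisfy
$$
\|y^\pi-y^{\pi'}\|_{L^1}\ge r^Kh^3/30>2g .
$$
By Step 3, $\Theta_{\mathbf i,0}(w)$ and $\Theta_{\mathbf i,1}(w)$ cannot both be smaller than $g$. Set $\sigma(w)_{\mathbf i}:=1$ if $\Theta_{\mathbf i,1}(w)<g$, and $\sigma(w)_{\mathbf i}:=0$ otherwise. Then \eqref{e5.5} gives (E3).
\end{proof}

\subsection{Sharpness of the Exponents}

\begin{theorem}\label{t5.1}
There are absolute constants $L,c>0$, and constants $c_r>0$, for which the following systems exist. Each has $d=k=1$ and satisfies $H(A)$, $H(B)$, $H(F)$, $H(P)$, as well as the standing assumptions of \cite{DMZ}.
\begin{enumerate}[{\rm(i)}]
\item One system with $E=H=\R$ and single-valued $F,G$ has $\log N(\eps,\alpha)\ge c\kappa^{2/5}$ whenever $\kappa\ge1/c$.
\item For each $r\ge2$, one system with $\dim E=5r+1$ and $\dim H=3$ has $\log N(\eps,\alpha)\ge c_r\kappa^{s_r}$ whenever $\kappa\ge1/c_r$.
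\item For each $(\eps,\alpha)$ with $\kappa\ge1/c$, some system with $\dim E=O(\kappa^{1/2})$ and $\dim H=3$ has $\log N(\eps,\alpha)\ge c\kappa^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Encode, with margin $g$, the $2D$ clauses that each consist of one repeated literal. By (E1) and (E2), the minimum of $\mathcal H_{\alpha,\mathcal P_\sigma}$ is $0$, and
$$
\mathcal H_{\alpha,\mathcal P_\sigma}\ge(1-\alpha)\max_{\mathcal P_\sigma}V_p .
$$
If $\eps<(1-\alpha)g$, then (E3) forces $\sigma(w)=\sigma$ for every control $w$ that is $\eps$-optimal for $\mathcal P_\sigma$. Thus
\begin{equation}\label{e5.8}
N(\eps,\alpha)\ge2^D\qquad\text{whenever }(\kappa-2)g>1 .
\end{equation}
Proposition \ref{p5.2} with $K=1$ has $D=r$ and $g\ge cr^{-2}$. Taking $r$ of order $\kappa^{1/2}$ proves (iii).

For (i), let the $j$th system be that of Proposition \ref{p5.1} with $D=4^j$. For (ii), let it be that of Proposition \ref{p5.2} with $K=j$. In both cases its data $(G,\ell,\varphi)$ are $C2^{-j}$-Lipschitz in $p$. They are also uniformly within $C2^{-j}$ of a fixed triple, namely $(0,2|y|,|u|)$ or $(0,2|y|,\min_iu_i)$.

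Place the $j$th system, $j\ge1$, on the parameter interval $[2^{-j},3\cdot2^{-j-1}]$ by an affine change of $p$. Interpolate the data linearly in the gaps, keep them constant in $p$ on $[3/4,1]$, and use the fixed triple at $p=0$. This gives one system with an absolute Lipschitz constant, for which \eqref{e5.8} holds at every scale $j$. Choosing the largest $j$ with $(\kappa-2)g>1$ proves (i) and (ii).

All these systems are finite-dimensional with $A=B=0$. Their data are Lipschitz in all variables, and $\ell$ does not depend on $u$. Both sets of hypotheses follow, with $p$ as the parameter $\eta$ of \cite{DMZ}.
\end{proof}

A state-dependent operator can take over the role of the multivalued perturbation. Hence the second bound of Theorem \ref{t4.1} fails without hypomonotonicity.

\begin{corollary}\label{c5.1}
Let $s<1/2$ and $0<\lambda<1$. There is a finite-dimensional system with single-valued $F,G$ such that $\log N(\eps,\alpha)\ge\kappa^s$ for all large $\kappa$. It satisfies the hypotheses of Section \ref{s3}, for some $L$, except $H(B)${\rm(i)}. Its operator $B$ depends only on $u$, has uniformly bounded values, and is $\lambda$-Lipschitz in $u$ for the pseudo-distance used in \cite{DMZ}.
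\end{corollary}

\begin{proof}
Take the system of Theorem \ref{t5.1}(ii) with $s_r>s$. Move $v$ into the second subsystem by writing $u=(u',u'')\in\R^{5r}\times\R^3$ with $u'=\lambda v/2$. Let $B(u)$ be the subdifferential of $\xi\mapsto\frac\lambda2|\xi'-u'|$. Then $B(u)(u)=\frac\lambda2\mathbb B\times\{0\}$, so the functions $m_p$ are unchanged. If $\zeta_i\in B(u_i)(\xi_i)$ for $i=1,2$, monotonicity of $B(0)$ gives
$$
\langle\zeta_1-\zeta_2,\xi_2-\xi_1\rangle\le|\zeta_1-\zeta_2|\,|u_1-u_2|\le\lambda|u_1-u_2| .
$$
The pseudo-distance is the supremum of the left side divided by $1+|\zeta_1|+|\zeta_2|$, so it obeys the same bound.
\end{proof}

\section{Computation of Robust and Hurwicz Controls}\label{s6}

In this section $\mathcal P=\mathcal Q$, and constants may also depend on the dimensions. We specify how the system is given to an algorithm.
\begin{itemize}
\item[$H(S)$] $E$ and $H$ are Euclidean spaces, and $\mathbf F_p(t,z)=\{\mathbf f_p(t,z,a):a\in[-1,1]^{d'}\}$ with $\mathbf f_p$ being $L$-Lipschitz. In the single-valued case $d'=0$. We have $|\Psi_p(0)|\le L$, and all trajectories satisfy $|z(0)|+\|\dot z\|_{L^1}\le L$.

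A \emph{simulator} takes rational data $p$, $s<t$, $(w,a)$, $\hat z$, and a tolerance $\rho\in(0,1)$. It returns $\hat z'$ such that
$$
|\hat z'-z(t)|\le e^{2L(t-s)}|\hat z-z(s)|+\rho
$$
for every trajectory $z$ with parameter $p$ and constant inputs $(w,a)$ on $[s,t]$. It also evaluates $z(0)$ and $\Psi_p$ within $\rho$. Its answers have $O(\log(2/\rho))$ binary digits after the point, and a call costs $1/\rho$ steps.
\end{itemize}
Any cost polynomial in $1/\rho$ leads to the same results. For the examples of Section \ref{s5} with $B=0$, Euler's method provides a simulator. By Filippov's selection lemma, every trajectory is generated by a measurable input $a(\cdot)$. Running times do not include reading $\alpha$ and $\eps$.

\begin{theorem}\label{t6.1}
Assume the hypotheses of Section \ref{s3} and $H(S)$. Given rational $\alpha\in[0,1]$ and $\eps\in(0,1/2]$, a deterministic algorithm finds an $\eps$-optimal control for Problem \ref{p2}, and the optimal value within $\eps$, in time
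$$
\exp\big(C\kappa^{1/2}\log(1/\eps)\big).
$$
If $F,G$ are single-valued, the time can be reduced to $\exp\big(C\kappa^{2/5}(\log\kappa)^{7/5}\log(1/\eps)\big)$.
\end{theorem}

\begin{proof}
Again it suffices to achieve the error $C\eps$. Let $n$ be the least power of two that is at least $\kappa^{1/2}$ in the first case, and at least $(\kappa\log\kappa)^{2/5}$ in the second. Put $h=1/n$. Let $1/\tau$ be the least power of two that is at least $(4/\eps)^4$. Then $2\le n\le4/\eps$ and $\tau\le h^4$. Let $\mathcal Q_\tau:=\mathcal Q\cap\tau\mathbb Z^k$.

\medskip\noindent\textbf{Step 1: Finite graphs.}
A \emph{word} is a pair $\omega=(w,a)$ of step functions with time step $\tau$ and values in $\tau\mathbb Z^{d+d'}\cap[-1,1]^{d+d'}$. For $p\in\mathcal Q_\tau$ and a word on $[0,t]$, call the simulator at each step with tolerance $\tau^2$, and round to the lattice of mesh $\tau^2$. The result $\hat z_p(\omega)$ is within $C\tau$ of the exact state. The \emph{node} of $\omega$ is
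$$
\Big(t,\ \hat z_p(\omega),\ \int_0^tw,\ \int_0^t|w|^2\Big).
$$
There are at most $\tau^{-C}$ nodes. Computing each transition once, we obtain in time $\tau^{-C}$ a layered graph $\Gamma_p$ whose paths from the initial node are the words.

We claim that restricting $a$ to lattice step functions changes $m_p(w)$ by at most $C\sqrt\tau$. Let $z$ be generated by $(w,a)$. By convexity, the mean of $\mathbf f_p(t_j,z(t_j),a(t))$ over a step $[t_j,t_j+\tau]$ equals $\mathbf f_p(t_j,z(t_j),a_j)$ for some $a_j$. Round the $a_j$ to obtain $\tilde a$, and let $\tilde z$ be generated by $(w,\tilde a)$. Then
$$
\mathbf f_p(t,z,a)-\mathbf f_p(t,z,\tilde a)=f_1+f_2 ,
$$
where $|f_1|\le C$, $f_1$ has mean zero on each step, and $\|f_2\|_{L^1}\le C\tau$. The variation of $z-\tilde z$ is at most $2L$. Integration by parts therefore gives $|\int_0^t\langle z-\tilde z,f_1+f_2\rangle|\le C\tau$. By \eqref{e3.1} and Gr\"onwall's lemma, $|z-\tilde z|^2\le C\tau$, which proves the claim.

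By the claim and $H(P)$, graph search evaluates $\mathcal H_{\alpha,\mathcal Q}$ at any lattice step control within $C\sqrt\tau$, in time $\tau^{-C}$. It remains to produce a short list of candidates that contains a $C\eps$-optimal control.

\medskip\noindent\textbf{Step 2: Itineraries.}
An \emph{itinerary} consists of some $p_0\in\mathcal Q_\tau$ and a node of $\Gamma_{p_0}$ at each time $jh$. There are at most $\tau^{-Cn}$ itineraries. Each prescribes the mean of the control on every cell, and thus a step function $\bar w$. Fix an integer $C_0\ge L_1+\sqrt d$. A word on a union of consecutive cells \emph{follows} the itinerary if it connects the prescribed nodes and satisfies $|w-\bar w|\le C_0h$.

Let $w^*$ be optimal, and let $\tilde w$ be obtained by sampling it at step $\tau$ and rounding. By Proposition \ref{p3.1}, Lemma \ref{l3.1}, and Step 1, there are $p_0$ and a word $(\tilde w,\tilde a)$ whose cost for $p_0$ is at most $\min_{\mathcal Q}m_p(w^*)+C\sqrt\tau$. Since $w^*$ is $L_1$-Lipschitz, this word follows its own itinerary. Any word $(w,a)$ on $I$ that follows the same itinerary has the same final node. Hence it has the same control cost and, up to $C\tau$, the same cost for $p_0$. Therefore
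\begin{equation}\label{e6.1}
\mathcal H_{\alpha,\mathcal Q}(w)\le\mathcal H_{\alpha,\mathcal Q}(w^*)+C\sqrt\tau+(1-\alpha)\max_{p\in\mathcal Q_\tau}|m_p(w)-m_p(\tilde w)| .
\end{equation}

In the general case, list for each itinerary one word that follows it, if there is one. For the itinerary above, $\|w-\tilde w\|_*\le2C_0h^2\le C/\kappa$. Lemma \ref{l3.1} and \eqref{e6.1} give the first assertion.

\medskip\noindent\textbf{Step 3: Merging and trimming.}
Now let $d'=0$, and fix an itinerary. For each dyadic interval $J$ with $|J|\ge h$, we construct a set $\mathcal U_J$ of words that follow it.

If $J$ is a cell, consider every choice of nodes of $\Gamma_{p_0}$ at the times in $J\cap h^2\mathbb Z$. Keep one following word through these nodes, if there is one. This gives $\#\mathcal U_J\le\tau^{-Cn}$.

For a longer $J=[s,s']$, define
$$
\hat d_J(\omega,\omega'):=\max_{p\in\mathcal Q_\tau}\max_{\omega_0}|\hat z_p(\omega_0\omega)-\hat z_p(\omega_0\omega')| ,
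$$
where $\omega_0$ ranges over the words on $[0,s]$. It suffices to take one $\omega_0$ for each node of $\Gamma_p$ at time $s$. The maximum is thus over a fixed set $\mathcal T$ of at most $\tau^{-C}$ starts. Form all concatenations of the words kept for the two halves of $J$. Let $\mathcal U_J$ be a maximal subset, chosen greedily, whose pairwise distances $\hat d_J$ exceed $C_2|J|n^{-5/2}$.

Since $\tau\le|J|n^{-5/2}$, for large $C_2$ the set $\mathcal U_J$ satisfies the assumptions of Lemma \ref{l4.1} with $\nu=n$ and $\delta=C_0h^2$. Hence $\#\mathcal U_J\le\tau^{-Cn\log n}$. The construction for all itineraries takes time $\tau^{-Cn\log n}$, which is the stated bound. The candidates are the members of all the sets $\mathcal U_I$.

Finally, consider the itinerary of $\tilde w$. Replace $\tilde w$ on every cell by the kept word through the same nodes. This changes its primitive by at most $2C_0h^3$, and each $m_p$ by at most $Ch^3$. Then move up the dyadic tree. On each $J$, replace the current word by a member of $\mathcal U_J$ within $\hat d_J$-distance $C_2|J|n^{-5/2}$. For every $p\in\mathcal Q_\tau$, this changes the exact state at the end of $J$, and hence at time $1$, by at most $C|J|n^{-5/2}$. Summing over all $J$, we reach $w\in\mathcal U_I$ with
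$$
\max_{p\in\mathcal Q_\tau}|m_p(w)-m_p(\tilde w)|\le Cn^{-5/2}\log n\le C/\kappa .
$$
Now \eqref{e6.1} completes the proof.
\end{proof}

For $\alpha=1$ these bounds are polynomial in $1/\eps$. Under ETH, any fixed positive weight on the worst case rules this out.

\begin{theorem}\label{t6.2}
Assume ETH, and fix a rational $\alpha\in[0,1)$. Consider the systems with $d=k=1$ that satisfy the hypotheses of Theorem \ref{t6.1} with a sufficiently large absolute constant $L$. No deterministic algorithm computes their optimal values within $\eps$
\begin{enumerate}[{\rm(i)}]
\item in time $\exp(o(\eps^{-2/5}))$ for all single-valued systems with $E=H=\R$;
\item in time $\exp(o(\eps^{-s_r}))$ for all systems with $\dim E=5r+1$, $\dim H=3$, and $d'=5r$, where $r\ge2$ is fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a family of clauses, add unused variables so that Proposition \ref{p5.1} or \ref{p5.2} applies. Then $D$ is at most a constant times the original number of variables and clauses. By (E1)--(E3), the optimal value is $0$ if the family is satisfiable, and at least $(1-\alpha)g$ otherwise. Thus accuracy $\eps=(1-\alpha)g/3$ decides satisfiability. In the respective cases, $\eps^{-2/5}=O(D)$ and $\eps^{-s_r}=O(D)$.

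It remains to implement $H(S)$. The velocities are bounded by an absolute constant, and $\mathbb B$ is the image of $[-1,1]^{5r}$ under the metric projection. The data of Proposition \ref{p5.1} are explicit. In Proposition \ref{p5.2}, the point $x^\pi(t)$ depends only on the vectors $a_J$ along the chain of inner intervals whose interiors contain $t$. There are at most $2^{rK}=D^{r/\log_2r}$ choices of these vectors. Each choice compatible with \eqref{e5.3} and the root bit extends to a certificate, by working down the rest of the tree. Hence, for fixed $r$, the data can be evaluated in time polynomial in $D$ and the number of digits.

Euler's method then answers each simulator call in time polynomial in $D$, $1/\rho$, and the length of the query. Either algorithm would therefore decide satisfiability in time $2^{o(D)}$, contrary to ETH.
\end{proof}

\section{Conclusion and Outlook}\label{s7}

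The four formulations of \cite{DMZ} share one existence theory, but their quantitative behavior differs. Under the hypotheses of Section \ref{s3}, we obtained the following picture.
\begin{enumerate}[{\rm(i)}]
\item \textbf{The optimism index.} As $\eps\to0$, polynomially many controls suffice, uniformly over the class with $L$ large, exactly when $1-\alpha=O(\eps\log^2(1/\eps))$. This follows from Theorems \ref{t4.1} and \ref{t5.1}(iii).
\item \textbf{The monotone operator.} With single-valued perturbations, a hypomonotone state-dependent operator and an infinite-dimensional state space leave the worst-case exponent at $2/5$, its value for two scalar equations.
\item \textbf{The inner minimization.} Multivalued perturbations raise the worst-case exponent to $1/2$.
\end{enumerate}

We leave three questions open.
\begin{enumerate}[{\rm(i)}]
\item \textbf{Fixed dimension.} For inclusions with $\dim E=5r+1$ and $\dim H=3$, we have only placed the exponent in $[s_r,1/2]$. Its exact value is not determined here.
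\item \textbf{Logarithmic factors.} In the single-valued case, a factor $(\log\kappa)^{2/5}$ separates our two bounds on $\log N$.
\item \textbf{Other classes of data.} The upper bounds use $\mathcal B\R^d\subset D(A_p)$, and the lower bounds use nonconvex Lipschitz costs. Rough control operators, or sweeping processes with convex costs, may have other exponents.
\end{enumerate}

\end{document}
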